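# Equilibrium Reservoirs in Online Paired Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which units an online matched-pair design leaves unpaired, and how many. The packing design of Morrison (2025) pairs each arrival with its nearest neighbor in a reservoir of waiting units whenever the two lie within a shrinking radius. Its reservoir has so far been controlled only by a worst-case packing bound. We show that, for every covariate density, the reservoir converges locally to one point process that depends only on the dimension $d$. For compactly supported covariates, the unpaired units therefore spread uniformly over the support, however uneven the density, at $\kappa_d$ units per pairing ball. This gives the design-dependent part of the variance with exact constants. We also prove that $\kappa_d\to\log 2$ as $d\to\infty$. Consequently, for uniform covariates, the packing design trades reservoir size against pair distance within a factor $1+O(1/d)$ of the best possible, whereas pairing within fixed strata loses a factor of at least two.

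## 1 Introduction

Suppose that the units of an experiment arrive in sequence, and that each must be assigned to treatment or control as soon as its covariates $X_t\in\mathbb R^d$ are seen. A reservoir design either randomizes the new unit and lets it wait, or pairs it with a waiting unit and gives it the opposite treatment. Morrison (2025) proposed pairing a new unit with its nearest waiting neighbor if that neighbor is within a radius $\lambda_t\to0$. He showed that this *packing design* attains the limiting variance of offline matched pairs (Bai et al., 2022). His argument uses only that the waiting units are well separated, which bounds their number by $O(\lambda_T^{-d})$ on a bounded support.

In this paper, we ask what the reservoir actually contains. Each unpaired unit adds to the variance, and the geometry of the reservoir determines the quality of all future pairs. An upper bound on its size cannot tell us which of these costs dominates, or how the design compares with stratification at the same reservoir size.

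The answer is that the reservoir forgets the covariate density. A higher density makes units enter and leave a region faster, but does not change the equilibrium there. We construct this equilibrium and prove that the design converges to it. We then derive the size and composition of the reservoir and a second-order variance formula. Finally, we show that the number of waiting units per pairing ball, which the volume bound for packings allows to be as large as $2^d$, tends to $\log 2$.

The closest earlier calculation that we know of is in Section 2.4 of Kapelner and Krieger (2014). For one covariate, they replace the moving matching window by fixed intervals and obtain half a waiting unit per interval. Fixed cells, which also underlie the pigeonhole design of Zhao and Zhou (2025), remove the spatial interaction that we study. Cytrynbaum (2026) studies the excess variance of matched pairs formed offline. The constant $\log 2$ is familiar from greedy matching markets in which all compatibilities are independent (Anderson et al., 2017; Akbarpour et al., 2020). Here they are geometric, and approximate independence in equilibrium has to be proved.

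Our proofs borrow several ideas from probability. Baccelli et al. (2014) and Manjrekar (2016) construct stationary spatial birth-death processes by coupling from the past, in regimes where discrepancies between two copies die out exponentially fast. Our process belongs to the general class that Manjrekar defines, but his theorem does not cover it, and here a lone discrepancy never dies. We instead combine the non-expansiveness of priority matching rules on finite graphs (see Moyal et al., 2023) with an annihilation argument in the style of Liggett (1976). The passage from a general density to a Poisson process follows Penrose and Yukich (2003), except that the number of arrivals per ball diverges in our setting.

Section 2 defines the design and its limiting process. Section 3 states the main theorems. Section 4 applies them to Morrison's examples and compares designs. The proofs are in Appendix A.

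## 2 Setup

Write $B(x,r)$ for the open Euclidean ball and $B=B(0,1)$. Throughout, **$dx$ and $|\cdot|$ denote Lebesgue measure normalized so that $|B|=1$.** The covariates $X_1,X_2,\ldots$ are IID with a density $f$. After step $t$, let $\mathcal M_t$ be the set of pairs and $\mathcal R_t$ the set of waiting units. Put $n_{\mathcal R}(t)=\#\mathcal R_t$ and $R_t=\{X_i:i\in\mathcal R_t\}$.

**Definition 1.** Let $\lambda_t=ct^{-\alpha}$ with $c>0$ and $0<\alpha<1/d$. Let $D_t$ be invertible matrices, determined by $X_1,\ldots,X_t$, with $D_t\to I$ almost surely. At step $t$, a *packing design* finds the $i\in\mathcal R_{t-1}$ that minimizes $\|D_t(X_t-X_i)\|$. If the minimum is below $\lambda_t$, it sets $Z_t=1-Z_i$ and removes $i$ from the reservoir. Otherwise it draws the treatment $Z_t$ by a fresh fair coin and adds $t$ to the reservoir.

Algorithm 1 of Morrison (2025) is the case $c=1$ and $\alpha=1/((2+\delta)d)$. Its running standardization is represented by $D_t$, once each coordinate is measured in population standard deviations.

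Let $\mu_z(x)$ and $\sigma_z^2(x)$ be the conditional mean and variance of the potential outcome $Y(z)$, and let $g=\mu_0+\mu_1$. For the estimator $\hat\tau_{\rm IPW}=\frac2T\sum_{t\le T}(2Z_t-1)Y_t$, Proposition 1 of Morrison (2025) rearranges to
$$T^2\,\mathrm{Var}(\hat\tau_{\rm IPW}\mid X)=2\sum_{t\le T}\big(\sigma_0^2(X_t)+\sigma_1^2(X_t)\big)+\mathcal V_T,$$
where
$$\mathcal V_T=\sum_{i\in\mathcal R_T}g(X_i)^2+\sum_{(i,j)\in\mathcal M_T}\big(g(X_i)-g(X_j)\big)^2.\tag{1}$$
Only $\mathcal V_T$ depends on the design.

To describe the reservoir at scale $\lambda_T$, we run the same rule on all of $\mathbb R^d$. Call a set *separated* if its points are at mutual distances at least $1/2$.

**Definition 2.** Let $\Pi$ be a Poisson process of arrivals $(x,t)\in\mathbb R^d\times\mathbb R$ with intensity $dx\,dt$. The *pairing process* starts from a separated set. An arrival at $x$ removes the nearest point of the current set if that point lies in $B(x,1)$, and otherwise is added to the set.

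This is well defined. An arrival can be influenced directly only by earlier arrivals within distance $2$. In a time span $s$, the expected number of backward chains of $k$ such steps is $(2^ds)^k/k!$, which is summable. Ties have probability zero, and we ignore them.

**Proposition 1.** *The pairing process has exactly one translation-invariant stationary law on separated sets. This law is rotation invariant and ergodic under translations. Let $\eta$ have this law, let $\Delta$ be the distance from the origin to $\eta$, and define*
$$\kappa_d=\mathbb E\,\#(\eta\cap B),\qquad \gamma_d=\mathbb E[\Delta^2\mid\Delta<1].$$
*Then $\mathbb P(\Delta<1)=1/2$, $\kappa_d>1/2$ and $\gamma_d\le d/(d+2)$.*

Thus the pairing balls cover exactly half of space in equilibrium. Since they overlap, $\kappa_d$ exceeds the value $1/2$ given by fixed cells.

## 3 Describing the reservoir

We first let $T\to\infty$ with $d$ fixed, in Section 3.1. We then study the resulting constant as $d$ grows, in Section 3.2.

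### 3.1 General results

Call a function $F$ of a locally finite set *local* if it is bounded, measurable and depends only on the points in a fixed bounded region.

**Theorem 1.** *Consider any density $f$ and any packing design. For every local $F$ and every integrable $w$ that vanishes almost everywhere on $\{f=0\}$,*
$$\int w(x)\,F\!\left(\frac{R_T-x}{\lambda_T}\right)dx\;\longrightarrow\;\mathbb EF(\eta)\int w(x)\,dx\qquad\text{in }L^1 .$$

No continuity or lower bound is required of $f$. With $w=f$, the theorem says that the reservoir seen by the next arrival looks like $\eta$, even conditionally on the past. Counting points gives the following.

**Theorem 2.** *Consider any packing design, and let $\phi$ be bounded and continuous.*

*(a) Suppose that $f=0$ outside a compact set $S$ and $f>0$ almost everywhere on $S$. Then*
$$\lambda_T^d\sum_{i\in\mathcal R_T}\phi(X_i)\overset p\to\kappa_d\int_S\phi(x)\,dx .$$

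*(b) Suppose that $X\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, and let $r_T^2=2\log(T\lambda_T^d)$. Then*
$$\Big(\frac{\lambda_T}{r_T}\Big)^d\sum_{i\in\mathcal R_T}\phi\Big(\frac{X_i}{r_T}\Big)\overset p\to\kappa_d\int_{u^\top\Sigma^{-1}u\le1}\phi(u)\,du .$$

In case (a), $\lambda_T^dn_{\mathcal R}(T)\to\kappa_d|S|$, and the waiting units are asymptotically uniform on $S$. They can therefore be very unrepresentative of the population. Suppose that the $\mu_z$ are continuous and the $\sigma_z^2$ are bounded. By Chebyshev's inequality given $X$, the IPW estimator computed from the reservoir alone converges to $|S|^{-1}\int_S(\mu_1-\mu_0)$, which is in general not the average treatment effect. In case (b), all but a vanishing fraction of the waiting units are outliers.

We can now evaluate both terms of (1).

**Theorem 3.** *In the setting of Theorem 2(a), suppose that $\alpha<1/2$ and that $g$ is Lipschitz on a neighborhood of $S$. Then*
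$$\mathcal V_T=\Big(\kappa_d\int_S g^2+o_p(1)\Big)\lambda_T^{-d}+\Big(\frac{\gamma_d\,\mathbb E\|\nabla g(X)\|^2}{2d(1-2\alpha)}+o_p(1)\Big)T\lambda_T^2 .$$

The first integral is not weighted by $f$. A sparsely populated region contributes as much reservoir variance as a crowded one with the same volume and values of $g$. When both coefficients are positive, minimizing the formula gives the best radius in Definition 1:
$$\alpha=\frac1{d+2},\qquad c^{d+2}=\frac{d^3\kappa_d\int_Sg^2}{(d+2)\,\gamma_d\,\mathbb E\|\nabla g(X)\|^2}.$$

### 3.2 Finding the constant in high dimension

If $\eta$ were Poisson, covering half of space would force $e^{-\kappa_d}=1/2$. It is not Poisson, since its points are at least distance one apart. Half coverage is also compatible with a much larger $\kappa_d$, because the waiting units might collect in dense, long-lived clusters. The next theorem rules this out.

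**Theorem 4.** *As $d\to\infty$,*
$$\kappa_d\to\log2,\qquad\text{and}\qquad \mathbb P(\Delta^d\ge v)\to2^{-v}\quad\text{for every }v\in(0,1].$$

The main step is a dimension-free bound on waiting times. A unit can enter the reservoir only at an uncovered location, but it can stay long only if its surroundings are almost entirely covered. Averaging over a high-dimensional ball is nearly a positive semidefinite operator, which makes such locations rare.

We do not have closed forms for $\kappa_d$ or $\gamma_d$ at fixed $d$, and we give no rate of convergence in $T$. Theorem 4 concerns the limit $T\to\infty$ followed by $d\to\infty$, so it does not remove the curse of dimensionality.

## 4 Examples and comparisons

We first apply the theorems to the two synthetic settings of Morrison (2025), who uses $\lambda_t=t^{-1/(2d)}$ after standardization. The figures below are calculated rather than simulated.

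(1) Here $X$ is uniform on $[0,1]^2$ and $g(x)=(x_1+x_2)^2$. In the original units the radius is $t^{-1/4}/\sqrt{12}$, and $\mathbb Eg^2=31/15$ and $\mathbb E\|\nabla g\|^2=28/3$. Theorem 3 gives
$$\frac{\mathcal V_T}{\sqrt T}\overset p\to\frac{124}{5\pi}\kappa_2+\frac7{18}\gamma_2 .$$
By Proposition 1, the reservoir term is more than twenty times the pair term. Doubling the radius therefore cuts the limit by more than half.

(2) Here $X$ is Gaussian in $\mathbb R^3$, and its correlation matrix has determinant $2.515/3$. Its mean is immaterial. Theorem 2(b) gives
$$\frac{n_{\mathcal R}(T)}{T^{1/2}(\log T)^{3/2}}\overset p\to\kappa_3\sqrt{2.515/3}.$$

We next compare designs on reservoir size and pair distance together. Let $X$ be uniform on a compact set $S$ of positive measure. For any reservoir design, possibly depending on $T$, put
$$m_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\,n_{\mathcal R}(t),\qquad \delta_T=\frac2T\,\mathbb E\sum_{(i,j)\in\mathcal M_T}\|X_i-X_j\|^2,\qquad \mathcal Q_T=\frac{d+2}{d}\,\delta_T\Big(\frac{2m_T}{|S|}\Big)^{2/d}.$$
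At a given mean reservoir size, $\mathcal Q_T$ is proportional to the expected pair term in (1) for a linear $g$ with uniformly random direction.

**Proposition 2.** *Let $d\ge3$.*

*(a) Every reservoir design with $\mathbb En_{\mathcal R}(T)=o(T)$ has $\liminf\mathcal Q_T\ge1$.*

*(b) Every design that partitions $S$ in advance into $o(T)$ strata, and pairs successive arrivals within each stratum, has $\liminf\mathcal Q_T\ge2$.*

*(c) Every packing design with $D_t=I$ has*
$$\lim_{T\to\infty}\mathcal Q_T=\frac{(d+2)\gamma_d}{d(1-2\alpha)}\Big(\frac{2\kappa_d}{1+\alpha d}\Big)^{2/d}\le\frac{d+2}{d-2}(2\kappa_d)^{2/d}=1+O(1/d).$$

In high dimension, the nearest-neighbor rule is thus nearly optimal for this trade-off and beats strata of every shape. With the volume bound $\kappa_d\le2^d$ in place of Theorem 4, the bound in (c) would tend to $4$, and neither conclusion would follow.

## References

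- M. Akbarpour, S. Li and S. Oveis Gharan. Thickness and information in dynamic matching markets. *Journal of Political Economy*, 128, 2020.
- R. Anderson, I. Ashlagi, D. Gamarnik and Y. Kanoria. Efficient dynamic barter exchange. *Operations Research*, 65, 2017.
- F. Baccelli, F. Mathieu and I. Norros. On spatial point processes with uniform births and deaths by random connection. arXiv:1408.6888, 2014.
- Y. Bai, J. Romano and A. Shaikh. Inference in experiments with matched pairs. *Journal of the American Statistical Association*, 117, 2022.
- M. Cytrynbaum. The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057, 2026.
- A. Kapelner and A. Krieger. Matching on-the-fly: sequential allocation with higher power and efficiency. *Biometrics*, 70, 2014. Section numbering follows arXiv:1305.4981.
- G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
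- T. Liggett. Coupling the simple exclusion process. *Annals of Probability*, 4, 1976.
- M. Manjrekar. A hard-core stochastic process with simultaneous births and deaths. arXiv:1603.08143, 2016.
- T. Morrison. Reservoir designs for online paired experiments. arXiv:2505.17247, 2025.
- P. Moyal, A. Bušić and J. Mairesse. On the sub-additivity of stochastic matching. arXiv:2305.00187, 2023.
- M. Penrose and J. Yukich. Weak laws of large numbers in geometric probability. *Annals of Applied Probability*, 13, 2003.
- J. Zhao and Z. Zhou. Pigeonhole design: balancing sequential experiments from an online matching perspective. *Management Science*, 71, 2025.

## A Proofs

Let $Q_L=[-L/2,L/2]^d$. A *discrepancy* between two sets is a point of their symmetric difference. Constants $C$ may depend on $d$, except in the proof of Theorem 4.

**Lemma 1.** *An arrival at $x$ either acts identically on two separated sets, or deletes one discrepancy in $B(x,1)$ and creates or deletes exactly one other there.*

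*Proof.* The actions agree if the union of the sets misses $B(x,1)$, or if its point nearest to $x$ belongs to both sets. Otherwise that nearest point is a discrepancy, and it is removed from its set. The action on the other set adds or removes one different point of $B(x,1)$. ∎

We call the deletion of two discrepancies an *annihilation*. Call an arrival *marginal* if its unit ball meets both $Q_L$ and its complement. By Lemma 1, only marginal arrivals can increase the number of discrepancies in $Q_L$. Each adds at most two, and they occur at rate $O(L^{d-1})$.

**Lemma 2.** *Run two pairing processes from separated sets $\xi_0,\xi_0'$ with the same arrivals. Then*
$$\omega(s):=\limsup_{L\to\infty}\ \sup_{\xi_0,\xi_0'}L^{-d}\,\mathbb E\,\#\big((\xi_s\triangle\xi_s')\cap Q_L\big)\to0\qquad\text{as }s\to\infty.$$

*Proof.* Let $K$ be a cube of side $\ell\ge1$, and let $K^r$ be its $r$-neighborhood. Suppose that at time $t$ it contains two discrepancies $a\ne a'$. We list target balls of radius $1/20$. First comes one centered at each point of $K^2$ common to both sets. Then come targets centered along the segment from $a$ to $a'$, in steps of at most $1/10$, the last centered at $a'$.

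Separation bounds the number $n$ of targets in terms of $\ell$ and $d$. Consider the event that the arrivals in $K^5\times(t,t+1]$ are exactly one per target, in the listed order. Its conditional probability is $e^{-|K^5|}20^{-dn}/n!\ge q$, for some $q=q(\ell,d)>0$. Arrivals outside $K^5$ do not alter either set in $K^4$.

We claim that this event forces an annihilation by an arrival in $K^1$. The first group of arrivals removes all common points in $K^2$. Now call $a$ the *walker*. Each subsequent arrival lands within $1/5$ of the walker, so by separation it removes the walker from its set. In the other set, it either removes a point or is added. A removed point lies in $K^2$ and so is a discrepancy, which gives an annihilation. An added point becomes the new walker. If the last arrival is reached with no annihilation, then the walker and $a'$ are within $1/4$ of each other. They therefore lie in different sets, and both are removed. This proves the claim.

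Tile space by cubes of side $\ell$. Let $N_t$ count the discrepancies in $Q_L$. Let $J_t$ count the tiles with $K^5\subset Q_L$ that contain at least two discrepancies. A point lies in $K^1$ for at most $C$ tiles, so
$$\mathbb EN_{t+1}\le\mathbb EN_t-C^{-1}q\,\mathbb EJ_t+CL^{d-1}.$$
Since $N_0\le CL^d$, for $s\ge1$ some integer $t<s$ has $\mathbb EJ_t\le C(L^d/s+L^{d-1})/q$. Moreover,
$$N_t\le(L/\ell)^d+C\ell^dJ_t+C\ell L^{d-1},\qquad \mathbb EN_s\le\mathbb EN_t+CsL^{d-1}.$$
Hence $\omega(s)\le\ell^{-d}+C\ell^d/(qs)$. Let $s\to\infty$ and then $\ell\to\infty$. ∎

**Proof of Proposition 1.** Let $\eta^{(s)}$ be the process driven by $\Pi$ and started from the empty set at time $-s$. For $s'>s>-t$, the discrepancies between $\eta^{(s)}_t$ and $\eta_t^{(s')}$ form a translation-invariant point process. By Lemma 2, it has at most $\omega(s+t)$ points per unit cube on average. So there is a limit $\eta_t$ that agrees with $\eta_t^{(s)}$ on each bounded set with probability tending to one.

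Over a finite time, the state of a bounded region depends on an almost surely bounded part of the initial state. Therefore $(\eta_t)$ follows the dynamics. By construction, $\eta_t$ is a function of the arrivals up to time $t$, and it commutes with time shifts and spatial isometries. It is thus stationary and isometry invariant, and it is ergodic as a factor of $\Pi$. For uniqueness, start any translation-invariant stationary law at time $-s$, independently of $\Pi$. Compare it with $\eta$ at time $0$ using Lemma 2, and let $s\to\infty$.

Let $p=\mathbb P(\Delta<1)$. Points are added to $Q_L$ at mean rate $(1-p)|Q_L|$ and removed at mean rate $p|Q_L|+O(L^{d-1})$. These rates are equal, so $p=1/2$.

Using targets as in Lemma 2, with positive probability the arrivals in one unit of time clear $B(0,2)$ and then add two points near $\pm(3/4,0,\ldots,0)$. Hence $\mathbb P(\#(\eta\cap B)\ge2)>0$, and $\kappa_d>p$.

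Finally, each Voronoi cell of $\eta$ is convex. Shrinking its intersection with the unit ball about its center by a factor $r\le 1$ shows that $\mathbb P(\Delta<r)\ge r^d\,\mathbb P(\Delta<1)$. This gives $\gamma_d\le d/(d+2)$. ∎

Two observations connect the design with the pairing process. First, units $i<j$ that wait together satisfy $\|X_i-X_j\|\ge\lambda_j/\|D_j\|$. Since $D_j\to I$ and $\lambda_t\downarrow0$, almost surely $R_t/\lambda_t$ is separated for all large $t$.

Second, call $x$ *$\varepsilon$-ambiguous* for a set $\xi$ if two numbers in the list consisting of $1$ and the distances $\|x-a\|$, $a\in\xi\cap B(x,2)$, differ by at most $\varepsilon<1$. For separated $\xi$, such points lie within $C\varepsilon$ of boundedly many spheres and bisectors per unit cube. So they have measure at most $C\varepsilon$ per unit cube. At all other points, any norm within a factor $1\pm\varepsilon/8$ of the Euclidean norm produces the Euclidean action.

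Call a deterministic sequence $x_T$ *regular* if the following hold for every $L$. First, $T\,\mathbb P(X\in x_T+\lambda_TQ_L)\to\infty$. Second, conditionally on this event, $(X-x_T)/\lambda_T$ converges in total variation to the uniform law on $Q_L$. Write $F_T(x)=F((R_T-x)/\lambda_T)$.

**Lemma 3.** *If $x_T$ is regular and $F$ is local, then*
$$\lim_{L\to\infty}\limsup_{T\to\infty}\ \mathbb E\left|\frac1{|Q_L|}\int_{Q_L}F_T(x_T+\lambda_Ty)\,dy-\mathbb EF(\eta)\right|=0 .$$

*Proof.* Fix $s$ and $L$, and rescale all covariates by $x\mapsto(x-x_T)/\lambda_T$. Let $p_T\to0$ be the probability of landing in $Q_{L+4}$, and put $m=\lfloor s|Q_{L+4}|/p_T\rfloor=o(T)$. Among the last $m$ units, the ordered list of those landing in $Q_{L+4}$ converges in total variation to the time-ordered list of locations of $\Pi$ in $Q_{L+4}\times(-s,0]$. Couple the two lists to agree with probability tending to one, with $\Pi$ independent of the first $T-m$ units.

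With probability tending to one, the rescaled reservoir is separated throughout these $m$ steps. Also $(\lambda_T/\lambda_t)D_t\to I$ uniformly over them, almost surely. The probability that one of these units lands in $Q_{L+4}$ at a point that is $\varepsilon$-ambiguous for a separated current reservoir is at most $mp_T(C\varepsilon+o(1))$. Since $\varepsilon$ is arbitrary, with probability tending to one every unit in $Q_{L+4}$ acts as in Definition 2, and no other unit changes the reservoir in $Q_L$.

Let $\zeta$ be the pairing process driven by $\Pi$ and started at time $-s$ from the rescaled $R_{T-m}$. If that set is not separated, start from the empty set instead. On the event just described, the number of discrepancies in $Q_L$ between the rescaled $R_T$ and $\zeta_0$ is at most twice the number of marginal arrivals. Lemma 2 compares $\zeta_0$ with $\eta_0$. Thus, outside an event of vanishing probability, the discrepancies in $Q_L$ between the rescaled $R_T$ and $\eta_0$ are bounded in number by a variable of mean at most $(\omega(s)+o_L(1))L^d$.

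Each discrepancy affects the integrand only for $y$ in a set of bounded measure. Points outside $Q_L$ affect it only on a boundary layer of measure $O(L^{d-1})$. The average of $F(\eta_0-y)$ over $y\in Q_L$ tends to $\mathbb EF(\eta)$ in $L^1$, by the ergodic theorem. Let $T$, then $L$, then $s$ tend to infinity. ∎

**Proof of Theorem 1.** Since $T\lambda_T^d\to\infty$, the constant sequence $x_T=x$ is regular at every Lebesgue point of $f$ with $f(x)>0$. For fixed $L$, replace $F_T(x)$ in the integral by its average over $x+\lambda_TQ_L$. The error is at most
$$\|F\|_\infty\sup_{y\in Q_L}\|w(\cdot-\lambda_Ty)-w\|_1\to0 .$$
Now apply Lemma 3 at almost every $x$ with $w(x)\ne0$. The reverse Fatou lemma as $T\to\infty$, followed by dominated convergence as $L\to\infty$, completes the proof. ∎

**Proof of Theorem 2.** (a) Take $F(\xi)=\min\{\#(\xi\cap B),5^d\}$. The truncation has no effect on separated sets. Separation also gives $n_{\mathcal R}(T)=O(\lambda_T^{-d})$, so almost surely
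$$\int\phi F_T=\sum_{i\in\mathcal R_T}\int_{B(X_i,\lambda_T)}\phi=\lambda_T^d\sum_{i\in\mathcal R_T}\phi(X_i)+o(1)$$
for large $T$. Outside $S$, the integrand vanishes except within distance $\lambda_T$ of $S$. That part has measure tending to zero because $S$ is compact. Apply Theorem 1 with $w=\phi1_S$.

(b) Suppose that $u^\top\Sigma^{-1}u<1$. Over $r_Tu+\lambda_TQ_L$, the density varies by a factor $e^{O(r_T\lambda_T)}\to1$. The expected number of units there has order $(T\lambda_T^d)^{1-u^\top\Sigma^{-1}u}\to\infty$. So $r_Tu$ is regular. The proofs of Theorem 1 and part (a), in the variable $u$ and with radius $\lambda_T/r_T$, give the claim for $\phi$ compactly supported in the open ellipsoid.

It remains to count the other waiting units. By separation, for large $T$ at most $C_\Sigma\varepsilon(r_T/\lambda_T)^d$ of them have $|X_i^\top\Sigma^{-1}X_i/r_T^2-1|\le\varepsilon$. The expected number of all units beyond this shell is
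$$T\,\mathbb P\big(\chi^2_d>(1+\varepsilon)r_T^2\big)\le C_\varepsilon Te^{-r_T^2/2}=C_\varepsilon\lambda_T^{-d}=o\big((r_T/\lambda_T)^d\big).$$
Letting $\varepsilon\to0$ finishes the proof. ∎

**Proof of Theorem 3.** Extend $g$ to a bounded Lipschitz function on $\mathbb R^d$. Theorem 2(a) handles the first sum in (1).

Write the second sum as $\sum_t\lambda_t^2\chi_t$, where $\lambda_t^2\chi_t$ is the contribution of the pair completed at step $t$, or zero if there is none. Let $u(\xi)$ be the point of $\xi\cap B$ nearest the origin, or $0$ if there is none. Put
$$\tilde\chi_t=\Big(\nabla g(X_t)^\top u\big((R_{t-1}-X_t)/\lambda_{t-1}\big)\Big)^2 .$$
By Theorem 1 with $w=f$, the limiting probability that the origin is $\varepsilon$-ambiguous for $(R_{t-1}-X_t)/\lambda_{t-1}$ is at most $C\varepsilon$. So the design takes the action indicated by $u$ with probability tending to one. Since $g$ is differentiable almost everywhere, $\chi_t-\tilde\chi_t\to0$ in probability. Both variables are uniformly bounded once we set $\chi_t=0$ whenever $\|D_t^{-1}\|>2$, which almost surely changes only finitely many terms. The convergence then holds in $L^1$.

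Rotation invariance gives $\mathbb E[u(\eta)u(\eta)^\top]=\gamma_dI/(2d)$. Theorem 1 with $F=u_ju_k$ and $w=f\,\partial_jg\,\partial_kg$ therefore yields
$$\mathbb E[\tilde\chi_t\mid X_1,\ldots,X_{t-1}]\to\frac{\gamma_d}{2d}\,\mathbb E\|\nabla g(X)\|^2\qquad\text{in }L^1 .$$
The martingale part of $\sum_t\lambda_t^2\tilde\chi_t$ has variance $O(\sum_t\lambda_t^4)=o((\sum_t\lambda_t^2)^2)$. Finally, $\sum_{t\le T}\lambda_t^2\sim T\lambda_T^2/(1-2\alpha)\to\infty$. ∎

For Theorem 4, let $A_r\psi(x)$ be the average of $\psi$ over $B(x,r)$. Stationary random fields are evaluated at the origin when no argument is shown. For jointly stationary fields, $\mathbb E[\psi'A_r\psi]=\mathbb E[\psi A_r\psi']$.

**Lemma 4.** *There are numbers $\beta_d\to0$ such that, for every measurable, square-integrable stationary field $\psi$ and every $r\in[1/2,1]$,*
$$\mathbb E(A_r\psi)^2\le\Big\{\mathbb E\psi^2\,\big(\mathbb E[\psi A_1\psi]+\beta_d\mathbb E\psi^2\big)\Big\}^{1/2}+2\beta_d\mathbb E\psi^2 .$$

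*Proof.* Let $\hat a(k)=\int_B\cos(k^\top x)\,dx$ and $y(k)=e^{-\|k\|^2/(2d)}$. One coordinate of a uniform point of $B$, multiplied by $\sqrt d$, has density proportional to $(1-x^2/d)_+^{(d-1)/2}$. This converges in $L^1$ to the standard normal density, so $\beta_d:=\sup_k|\hat a(k)-y(k)|\to0$. It follows that
$$\hat a(rk)^2\le y(k)^{2r^2}+2\beta_d\le y(k)^{1/2}+2\beta_d .$$
Let $\nu$ be the spectral measure of $x\mapsto\mathbb E[\psi(0)\psi(x)]$. It has mass $\mathbb E\psi^2$, and $\mathbb E(A_r\psi)^2=\int\hat a(rk)^2d\nu$ and $\mathbb E[\psi A_1\psi]=\int\hat a\,d\nu$. Apply the Cauchy-Schwarz inequality to $\int y^{1/2}d\nu$, and use $y\le\hat a+\beta_d$. ∎

We also use two standard facts about a Poisson process $\Pi$ with diffuse intensity $\nu$ (Last and Penrose, 2017, Theorems 4.1 and 18.7). The Mecke equation and the Poincaré inequality state that, for measurable $\phi\ge0$ and square-integrable $\Psi$,
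$$\mathbb E\sum_{p\in\Pi}\phi(p,\Pi)=\int\mathbb E\,\phi(p,\Pi\cup\{p\})\,\nu(dp),\qquad \mathrm{Var}\,\Psi(\Pi)\le\int\mathbb E\big(\Psi(\Pi\cup\{p\})-\Psi(\Pi)\big)^2\nu(dp).$$

**Proof of Theorem 4.** Constants $C$ are now absolute. We use the stationary process $(\eta_t)$ constructed above, with each point marked by its arrival time. A subscript $0$ on $\mathbb E$, $\mathbb P$ or $\mathrm{Var}$ denotes conditioning on the arrivals up to time $0$.

*Step 1: survival of an inserted point.* Define the uncovered set, the capture region of a location $z$, and the measure of that region by
$$U_t=\{x:\mathrm{dist}(x,\eta_t)\ge1\},\qquad V_t(z)=\{x\in B(z,1):\|x-z\|<\mathrm{dist}(x,\eta_t\setminus\{z\})\},\qquad H_t(z)=|V_t(z)|.$$
Let $G(z,u,t)$ be the event that $z\in U_u$ and that no arrival $(x,t')$ with $u<t'\le t$ falls in $V_{t'-}(z)$.

An extra arrival inserted at $(z,u)$ is still waiting at time $t$ exactly when $G(z,u,t)$ occurs. In that case it has changed nothing else. The Mecke equation therefore gives, for $\phi\ge0$,
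$$\mathbb E_0\sum_{(z,u)\in\eta_t,\ u>0}\phi(z,u,\eta_t\setminus\{z\})=\mathbb E_0\int_0^t\!\!\int1_{G(z,u,t)}\,\phi(z,u,\eta_t)\,dz\,du .\tag{2}$$
Arrivals hit $V_t(z)$ at rate $H_t(z)$, so for $t\ge u\ge0$,
$$\mathbb P_0\big(G(z,u,t)\big)=\mathbb P_0(z\in U_u)-\int_u^t\mathbb E_0\big[1_{G(z,u,t')}H_{t'}(z)\big]\,dt'.\tag{3}$$

Put $\rho(a)=\mathbb P(G(0,0,a))$. Since $U_t\cap B(z,1)\subset V_t(z)$, the event $G(z,u,t)$ implies $z\in U_t$. This in turn implies $V_t(z)\supset B(z,1/2)$. By (3), $\rho(a)\le e^{-2^{-d}a}$, so $\rho$ has finite moments for each fixed $d$.

By (2) and stationarity, points of age $a$ have intensity $\rho(a)\,da$. Let $O_b$ be the set of $x\notin U_0$ whose nearest point in $\eta_0$ is older than $b$. Applying (2) with $\phi$ the indicator that the age exceeds $b$ and $0\in V_t(z)$, and using translation invariance and (3), we obtain
$$\kappa_d=\int_0^\infty\rho(a)\,da,\qquad \mathbb P(0\in O_b)=\int_b^\infty\mathbb E\big[1_{G(0,0,a)}H_a(0)\big]\,da=\rho(b).\tag{4}$$

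*Step 2: a dimension-free bound on waiting times.* For $0<h\le1/2$, let $\mathcal C_h=\{z\in U_0:H_0(z)\le h\}$ and $b=1/(32h)$. We claim that
$$\mathbb P(0\in\mathcal C_h)\le16\,\theta(h)\,\rho(b)+\exp(-h^{-1/5}/8),\qquad\theta(h)=\sqrt{h+\beta_d}+2\beta_d .\tag{5}$$
If $h<2^{-d}$, then $\mathcal C_h$ is empty. Otherwise let $r=(2h)^{1/d}\in[1/2,1]$, and define
$$M(z)=r^{-d}\sum_y|B(y,r)\cap B(z,r)|,$$
where the sum runs over arrivals $y$ during $[-b,0]$ with $\|y-z\|\ge1$. Then $\mathbb EM\le br^d=1/16$. Each intersection lies in a ball of radius $\sqrt{r^2-1/4}\le r\sqrt3/2$. So each arrival contributes at most $(3/4)^{d/2}\le2^{-d/5}\le h^{1/5}$ to $M$. The exponential formula for Poisson sums, with $e^x-1\le2x$ on $[0,1]$, gives $\mathbb E\exp(h^{-1/5}M)\le\exp(h^{-1/5}/8)$. Hence $\mathbb P(M>1/4)\le\exp(-h^{-1/5}/8)$.

Let $\mathcal C=\mathcal C_h\cap\{M\le1/4\}$, and take $z\in\mathcal C$. At least half of $B(z,r)$ lies outside $V_0(z)$. Each $x$ in that part is within distance $r$ of its nearest point of $\eta_0$, and that point is at distance at least one from $z$. Points of age at most $b$ thus account for at most a fraction $M(z)\le 1/4$ of $B(z,r)$. So $A_r1_{O_b}(z)\ge1/4$. On the other hand, $A_11_{\mathcal C}(z)\le|U_0\cap B(z,1)|\le h$. By Cauchy-Schwarz, (4) and Lemma 4,
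$$\tfrac14\mathbb P(0\in\mathcal C)\le\mathbb E[1_{\mathcal C}A_r1_{O_b}]=\mathbb E[1_{O_b}A_r1_{\mathcal C}]\le\big\{\rho(b)\,\theta(h)\,\mathbb P(0\in\mathcal C)\big\}^{1/2}.$$
This proves (5).

By (3) and stationarity, $-\rho'(a)\ge h\{\rho(a)-\mathbb P(0\in\mathcal C_h)\}$ for almost every $a$ and all $h$. Taking $h=8/a$ with $a\ge a_0\ge16$ gives
$$\rho(a)\le-\tfrac a8\rho'(a)+16\,\theta(8/a_0)\,\rho(a/256)+\exp\big(-(a/8)^{1/5}/8\big).$$
Let $I_d=\int_0^\infty a^3\rho(a)\,da<\infty$. Multiply by $a^3$ and integrate over $a\ge a_0$. Since $\int_0^\infty-a^4\rho'(a)\,da=4I_d$, we get
$$I_d\le a_0^4/4+I_d/2+16\cdot256^4\,\theta(8/a_0)\,I_d+C .$$
For a large absolute $a_0$ and all large $d$, the third term is at most $I_d/4$. Thus $I_d\le C$ for all large $d$, and we consider only such $d$ from now on.

Define
$$W_t(z)=\int_0^t1_{G(z,u,t)}\,du,\qquad\bar W_t=\mathbb E_0W_t,\qquad\Lambda_t(x,r)=\int_{B(x,r)}\bar W_t .$$
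Bounding the probability of an intersection of four events $G(z,u,t)$ by that of the one with smallest $u$ gives $\mathbb EW_t^4\le4I_d$. Therefore
$$\mathbb E\bar W_t^4\le C,\qquad\int_t^\infty\rho(a)\,da\le C(1+t)^{-3}.\tag{6}$$

*Step 3: concentration.* Fix $s\ge1$. Below, $o(1)$ refers to $d\to\infty$ with $s$ fixed, uniformly over $t\in[0,s]$. Let $\Psi$ be either $H_t(0)$ or $\int_{B(0,r)}W_t$ with $r\le1$. We claim that
$$\mathbb E\,\mathrm{Var}_0\Psi=o(1).\tag{7}$$

Insert an arrival $(y,u)$ with $0<u\le t$. By Lemma 1, the original and modified processes have exactly one discrepancy from then on. It is moved only by arrivals within distance one of it, so at rate at most one. Let $\Gamma$ consist of $y$, the successive positions of the discrepancy up to time $t$, and the arrivals that move it. Then $\#\Gamma$ is stochastically at most $2+2\,\mathrm{Poisson}(s)$.

Suppose that $\mathrm{dist}(z,\Gamma)\ge1$. Then $z$ is uncovered at the same times in both processes, and every arrival in $B(z,1)$ acts identically on both. So $W_t(z)$ is unchanged. The indicator of $z\in V_t(0)$ is also unchanged. Hence $\Psi$ changes by at most $s\sum_{p\in\Gamma}k(p)$, where $k(p)=|B\cap B(p,1)|$.

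Apply the Poincaré inequality conditionally and take expectations. The unconditional law of $\Gamma-y$ does not depend on $y$, so Cauchy-Schwarz gives
$$\mathbb E\,\mathrm{Var}_0\Psi\le s^2\int_0^t\mathbb E(\#\Gamma)^2\,du\int k^2\le Cs^5\int k^2 .$$
We have $k\le1$ and $\int k=1$, and $k(p)\le(15/16)^{d/2}$ when $\|p\|\ge1/2$. Thus $\int k^2\le2^{-d}+(15/16)^{d/2}$, which proves (7).

*Step 4: an approximate evolution equation.* Let $\Delta'$ be the distance from the origin to the points of $\eta_t$ that arrived after time $0$, and let $q(r)=\mathbb P_0(\Delta'\ge r)$. Applying (2) to the nearest such point gives
$$1-q(r)=\mathbb E_0\int_{B(0,\min(r,\Delta'))}W_t .$$
Replacing $W_t$ by $\bar W_t$ turns the right side into $\int_{B(0,r)}\bar W_t(z)\,q(\|z\|)\,dz$. The resulting integral equation is solved by $e^{-\Lambda_t(0,r)}$. For $r\le 1$, the replacement error is at most
$$\mathbb E_0\sup_{r\le1}\Big|\int_{B(0,r)}(W_t-\bar W_t)\Big| .$$
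The integral here is $s$-Lipschitz in $r^d$, so (7) on a finite grid of values of $r^d$ shows that this error has mean $o(1)$. Since $\Lambda_t(0,1)\le s$, Gronwall's inequality gives $\mathbb E\sup_{r\le1}|q(r)-e^{-\Lambda_t(0,r)}|=o(1)$.

The points of $\eta_t$ that arrived before time $0$ have intensity $\int_t^\infty\rho$. By (6), it follows that
$$\mathbb E\sup_{r\le1}\big|\mathbb P_0(\eta_t\cap B(0,r)=\emptyset)-e^{-\Lambda_t(0,r)}\big|\le C(1+t)^{-3}+o(1).\tag{8}$$

Integrating (3) over $u$ gives $\partial_t\bar W_t(z)=\mathbb P_0(z\in U_t)-\mathbb E_0[W_t(z)H_t(z)]$. By (7) and $W_t\le s$, the last term differs from $\bar W_t(z)\,\mathbb E_0H_t(z)$ by $o(1)$ in mean. Also,
$$\mathbb E_0H_t(z)=\int_{B(z,1)}\mathbb P_0\big(\eta_t\cap B(x,\|x-z\|)=\emptyset\big)\,dx .$$
The supremum in (8) is at most one, so (8) also bounds its second moment. Cauchy-Schwarz and (6) now give
$$\partial_t\bar W_t(z)=e^{-\Lambda_t(z,1)}-\bar W_t(z)\int_{B(z,1)}e^{-\Lambda_t(x,\|x-z\|)}dx+\mathrm{err}_t(z),\tag{9}$$
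where $\mathbb E|\mathrm{err}_t|\le C(1+t)^{-3/2}+o(1)$.

*Step 5: convergence to the constant solution.* The constant $\log2$ solves (9) with zero error, because $\log2\int_B2^{-\|z\|^d}dz=1/2$. Let $\psi_t=\bar W_t-\log2$. Subtract the constant solution from (9), multiply by $\operatorname{sgn}\psi_t$, and take expectations. After a translation in the integral term, this gives
$$\frac d{dt}\mathbb E|\psi_t|\le\mathbb E\big[\operatorname{sgn}\psi_t(0)\,(e^{-\Lambda_t(0,1)}-\tfrac12)\big]-\mathbb E\,\mathcal J_t+\mathbb E|\mathrm{err}_t|$$
for almost every $t$, where
$$\mathcal J_t=\int_B\operatorname{sgn}\psi_t(z)\,\Big(\bar W_t(z)e^{-\Lambda_t(0,\|z\|)}-(\log2)\,2^{-\|z\|^d}\Big)dz .$$

We claim that $\mathcal J_t\ge|e^{-\Lambda_t(0,1)}-\frac12|$. Given $\bar W_t$, couple two Poisson processes on $B$, with intensities $\bar W_t$ and $\log2$, so that they share a process of intensity $\min(\bar W_t,\log2)$. Score each by the value of $\operatorname{sgn}\psi_t$ at its point nearest the origin, or by zero if it is empty. Then $\mathcal J_t$ is the expected first score minus the second.

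If the nearest points coincide, or both processes are empty, this difference is zero. Otherwise the nearest point of the union is unshared. It then contributes $+1$ to the difference, whichever process it belongs to. So the difference is always nonnegative, and it equals one if exactly one process is empty. That event has probability at least $|e^{-\Lambda_t(0,1)}-\frac12|$, which proves the claim.

Now $e^{-\Lambda_t(0,1)}-\frac12=\frac12(e^{-A_1\psi_t}-1)$, and $|e^{-x}-1|\ge\frac12\min(1,|x|)$. Hence
$$\frac d{dt}\mathbb E|\psi_t|\le-\tfrac12\mathcal D_t+\mathbb E|\mathrm{err}_t|,\qquad\mathcal D_t=\mathbb E\big[\min(1,|A_1\psi_t|)\,1\{\psi_tA_1\psi_t>0\}\big].$$
Since $|\psi_0|=\log2$, integration gives $\int_0^s\mathcal D_t\,dt\le C+o(1)$. Choose $t\in[s/2,s]$, depending on $d$, with $\mathcal D_t\le C/s+o(1)$.

Use $x^2\le(1+x^2)\min(1,|x|)^{1/2}$, the fourth-moment bound in (6), and Cauchy-Schwarz twice. This gives
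$$\mathbb E[\psi_tA_1\psi_t]\le C\Big(\mathbb E\big[(A_1\psi_t)^21\{\psi_tA_1\psi_t>0\}\big]\Big)^{1/2}\le C\mathcal D_t^{1/4}.$$
Lemma 4 then yields
$$\sup_{1/2\le r\le1}\mathbb E(A_r\psi_t)^2\le Cs^{-1/8}+o(1).\tag{10}$$

By (4), $\kappa_d-\log2=\mathbb EA_1\psi_t+\int_t^\infty\rho$. Next fix $v\in(0,1]$ and put $r=v^{1/d}$, which is at least $1/2$ for large $d$. Then $\Lambda_t(0,r)=v(\log2+A_r\psi_t)$. Combining (6), (8) and (10),
$$|\kappa_d-\log2|+|\mathbb P(\Delta^d\ge v)-2^{-v}|\le Cs^{-1/16}+o(1).$$
Let $d\to\infty$ and then $s\to\infty$. ∎

**Proof of Proposition 2.** Parts (a) and (b) adapt the classical sphere bound from quantization theory.

(a) The expected number of pairs is $\pi_TT/2$, where $\pi_T\to1$. A union bound over waiting units shows that the expected number of pairs at distance at most $r$ is at most $Tm_Tr^d/|S|$. Therefore
$$\delta_T\ge\int_0^\infty2r\Big(\pi_T-\frac{2m_Tr^d}{|S|}\Big)_+dr=\frac d{d+2}\,\pi_T^{1+2/d}\Big(\frac{|S|}{2m_T}\Big)^{2/d}.$$

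(b) Choose $K_T\to\infty$ slowly enough that the strata of probability $p\ge K_T/T$ have total probability $1-o(1)$. Let $k$ be the number of these strata. Each holds a waiting unit after $t$ steps with probability $(1-(1-2p)^t)/2$, so $m_T\ge(1-o(1))k/2$.

Each such stratum yields at least $(Tp-1)/2$ pairs in expectation. Given the stratum labels, the members of a pair are independent and uniform on their stratum. A ball minimizes the variance among sets of a given measure, so their mean squared distance is at least $\frac{2d}{d+2}(p|S|)^{2/d}$. By Jensen's inequality,
$$\delta_T\ge(1-o(1))\frac{2d}{d+2}|S|^{2/d}\sum p^{1+2/d}\ge(1-o(1))\frac{2d}{d+2}\Big(\frac{|S|}k\Big)^{2/d}.$$

(c) When $D_t=I$, the normalized sums in Theorems 2(a) and 3 are bounded, so their expectations converge. Theorem 2(a) gives $m_T\sim\kappa_d|S|\lambda_T^{-d}/(1+\alpha d)$. The pair term computed in the proof of Theorem 3, summed over $g(x)=x_j$ for $j\le d$, gives $\delta_T\sim\gamma_d\lambda_T^2/(1-2\alpha)$. This proves the formula for the limit. The inequality uses $\gamma_d\le1$ and $\alpha<1/d$. The final estimate holds because $\kappa_d$ is bounded, by Theorem 4. ∎
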